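# Hitting-Time Bounds for Actor-Critic Learning with Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long $N$ networked agents must run the consensus-based actor-critic algorithm of Zhang et al. (2018) before it improves their common return. For pairwise gossip, we show that this time is governed by the *hitting time* of the network, which can far exceed its mixing time. We construct a problem with bounded rewards, a linear return, and a linear critic whose limit gives the exact policy gradient. On every connected regular graph, the algorithm gains almost nothing on this problem in its first $cN^2$ iterations. A centralized critic needs only $O(N)$ iterations, and gossip on an expander averages in $O(N\log N)$. With matching upper bounds, the learning time is $\Theta(N^2)$ on expanders, $\Theta(N^2\log N)$ on planar tori, and $\Theta(N^3)$ on rings.

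We also determine what the agents optimize on a large lattice when the critic stepsize is a small constant. In one dimension, they discount a reward delayed by $h$ steps by the factor $\binom{2h}{h}4^{-h}$. In two dimensions, they ignore delayed rewards. In three or more, they also weight each other's rewards by random-walk hitting probabilities. As a result, even agents that do not interact can converge almost surely to the worst policy.

## 1 Introduction

In multi-agent reinforcement learning (MARL) over a network, each agent sees only its own reward, and the team wants to maximize the average of all returns. Zhang et al. (2018) proposed the following scheme. Each agent runs temporal-difference (TD) learning on its own reward, averages its critic with those of its neighbors, and uses its copy of the critic for a policy gradient step. They showed that all copies converge to the centralized critic, and recommended the method for very large populations. Their theorems fix $N$ and let time go to infinity. We ask how good a dependence on $N$ such a guarantee can have.

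One might expect decentralization to cost about the time that the network needs to compute an average. The cost can be much larger. The critic of agent $i$ weights a reward that agent $j$ received $s$ steps ago by the probability that a random walk moves from $i$ to $j$ in $s$ steps. Agent $i$ uses this critic to assess its own action, which may change its own reward by order one and the team average by only $1/N$. The weight on its own reward must therefore fall to order $1/N$. That weight is the fraction of time the walk spends at its starting point, and it reaches order $1/N$ only on the time scale at which a walk from a random agent *hits* $i$.

**Main Contribution.** Our results concern Algorithm 1 of Zhang et al. (2018), with sampled updates and a moving actor, run with pairwise gossip.

- We prove that an agent can make almost no progress until a walk from a uniformly random agent has a constant chance of having hit it (Theorem 4.2). The actor stepsizes are essentially arbitrary. On expanders with small critic stepsizes, this happens even when the agents do not interact.
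- We prove an upper bound in terms of the mean hitting time (Theorem 4.3). The bounds match up to constants on complete graphs, expanders and tori (Corollary 4.5).
- For a constant critic stepsize, we compute the almost sure limit of the policy (Theorem 4.6). On lattices, the dimension decides how the agents value the future and one another (Theorem 4.7).

**Related Work.** Finite-time upper bounds are known for decentralized TD learning (Doan et al., 2019; Sun et al., 2020; Hairi et al., 2024) and for decentralized actor-critic variants (Chen et al., 2022; Luo and Li, 2022). The network enters these bounds through a contraction factor of the consensus step. We know of no earlier lower bound on the time that a consensus actor-critic needs to improve the return.

The closest lower bound that we know is that of Pu et al. (2022). They show that distributed stochastic gradient descent needs $\Theta(N/\mathrm{gap}^2)$ iterations to attain the centralized asymptotic *rate*. We bound the time to attain any fixed fraction of the possible gain, over a class of stepsizes, and the answer depends on the whole spectrum.

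The stepsize bias of decentralized gradient descent is well known (Yuan et al., 2016; Versini et al., 2026), and it is the source of our effect. Vogels et al. (2022) go beyond the spectral gap with an effective number of neighbors, and Jadbabaie and Olshevsky (2019) express the error of noisy consensus through hitting times. Those quantities measure how noise is averaged, whereas here the expected policy update has the wrong sign. Mixtures of exponential discounts are a known source of hyperbolic discounting (Sozou, 1998). Our cooperation criterion has the form of the rule of Hamilton (1964), and Ohtsuki et al. (2006) give an analogue for evolution on graphs.

**Notation.** We write $\mathbb 1$ for the all-one vector, $e_i$ for a standard basis vector, $\mathcal J=\mathbb 1\mathbb 1^\top/N$, and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean.

**Roadmap.** §2 recalls the algorithm and the network model, and §3 constructs the problems. The results are stated in §4 and proved in §5. Supporting lemmas are proved in the appendices.

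## 2 Background

### 2.1 The Networked Actor-Critic Algorithm

All agents observe the state $s_t$ and the joint action $a_t$ of a finite Markov decision process (MDP). Only agent $i$ observes the reward $r^i_{t+1}$. The objective $J(\theta)$ is the long-run average of $\bar r_t=N^{-1}\sum_ir^i_t$ under the product policy $\pi_\theta$. With features $\phi_t=\phi(s_t,a_t)$, Algorithm 1 of Zhang et al. (2018) draws $a_{t+1}\sim\pi_{\theta_t}(s_{t+1},\cdot)$ and sets

$$
\begin{aligned}
\mu^i_{t+1}&=(1-\beta_t)\mu^i_t+\beta_tr^i_{t+1}, &
\delta^i_t&=r^i_{t+1}-\mu^i_t+(\phi_{t+1}-\phi_t)^\top\omega^i_t,\\
\omega^i_{t+1}&=\sum_jC_t(i,j)\big(\omega^j_t+\beta_t\delta^j_t\phi_t\big), &
\theta^i_{t+1}&=\Gamma\big(\theta^i_t+\gamma_tA^i_t\psi^i_t\big).
\end{aligned}\tag{2.1}
$$

Here $\Gamma$ projects onto the parameter set, and $\psi^i_t$ is the score of agent $i$'s action. The local advantage $A^i_t$ is $\phi_t^\top\omega^i_t$ minus its average over agent $i$'s action under its current policy. All parameters start at zero.

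For a fixed policy and diminishing stepsizes, their Theorem 4.6 shows that each $\omega^i_t$ converges to the solution $\omega_\theta$ of the stationary equation

$$\mathbb E\big[\phi_t\big(\bar r_{t+1}-J(\theta)+(\phi_{t+1}-\phi_t)^\top\omega\big)\big]=0.\tag{2.2}$$

Their Theorem 4.7 describes the actor by the projected ODE obtained by using $\omega_\theta$ in $A^i_t$. Our proofs do not rely on these theorems.

### 2.2 Pairwise Gossip and Hitting Times

The agents are the vertices of a connected regular graph with $N\ge3$. At each time, one edge is drawn uniformly and independently of everything else, and its two endpoints average their critics (Boyd et al., 2006). This is one of the protocols that Zhang et al. (2018) list as satisfying their assumptions.

Let $W$ be the transition matrix of simple random walk, and let $\lambda_*$ be its spectral gap. Then

$$\bar C=\mathbb EC_t=I-(I-W)/N$$

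is symmetric, with eigenvalues in $[1-2/N,1]$. The relaxation time of gossip is $N/\lambda_*$. For an agent $i$, put

$$p_s=\bar C^s(i,i),\qquad G_i(T)=\sum_{s<T}p_s,\qquad \chi_i(T)=\frac{T}{N\,G_i(T)}.$$

Since $p_s$ is nonincreasing, $\chi_i$ is nondecreasing, and $\chi_i(T)\ge1/N$. Since $p_s\ge1-s/N$,

$$G_i(T)\ge\tfrac12\min\{T,N/2\}.\tag{2.3}$$

The chain $\bar C$, started uniformly, visits $i$ before time $T$ with probability between $\chi_i(T)$ and $2\chi_i(T)$. To see this, count its expected visits to $i$ before times $T$ and $2T$.

The sum $\sum_s(p_s-1/N)$ equals the mean hitting time of $i$ by *simple* random walk from a uniform start (Levin and Peres, 2017, Chapter 10). We write $t_{\rm hit}$ for its maximum over $i$. From $p_s-1/N\ge(1-1/N)(1-2/N)^s$ we get $t_{\rm hit}\ge N/3$.

## 3 Networked MDPs with Delayed Linear Rewards

Fix a delay $D\ge0$ and matrices $M_0,\dots,M_D\in\mathbb R^{N\times N}$ whose absolute row and column sums are at most $3$. The entry $M_h(j,i)$ measures the effect of agent $i$'s action on agent $j$'s reward $h$ steps later. Put $M=\sum_hM_h$ and $u=M^\top\mathbb 1$.

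**Definition 3.1.** In every state, agent $i$ plays $a^i\in\{\pm1\}$ with probability $(1+\theta^ia^i)/2$, where $\theta^i\in[-\frac12,\frac12]$. The MDP repeats the following episode, starting at time $0$.

1. *Probe.* The agents play a joint action $b$ and receive no reward. The next state records $b$ and independent fair coins $\sigma^1,\dots,\sigma^N\in\{0,1\}$.
2. *Stage $0$.* The agents play $a$. Let $y^i=a^i$ if $\sigma^i=1$, and $y^i=-b^i$ otherwise. The reward vector is $M_0y$.
3. *Stages $h=1,\dots,D$.* The state records $(h,b,y)$. The reward vector is $M_hy$.
4. *Refund.* The state records $b$. The reward vector is $Mb/2$.
5. With probability $1/2$, one idle step without reward follows.

The feature vector is $N^{-1/2}e_h\otimes y\in\mathbb R^{(D+1)N}$ at stage $h$, and zero at all other steps.

The probe is a debiasing device in the spirit of von Neumann (1951). It makes $y$ uniform on $\{\pm1\}^N$ under every policy, which lets us control the critic however the actor moves.

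Episodes have length $D+3$ or $D+4$, with mean $\ell=D+7/2$, so the chain is irreducible and aperiodic. The features have norm at most one, are linearly independent, and do not span the constants. The standing assumptions of Zhang et al. (2018) on the MDP, the policy and the features thus hold.

**Proposition 3.2.** *The return is $J(\theta)=u^\top\theta/(2\ell N)$. For every $\theta$, the local advantages of the limit critic $\omega_\theta$ are the true ones. Hence the limiting ODE of the actor is projected gradient ascent on $J$.*

*Proof.* We have $\mathbb Ey=0$ and $\mathbb Eb=\theta$. The expected reward vector per episode is therefore $M\theta/2$, which gives $J$.

Let $x_h$ be $N^{-1/2}$ times block $h$ of $\omega_\theta$, and let $x_{D+1}=0$. Since $\mathbb E yy^\top=I$, equation (2.2) reads $x_h=M_h^\top\mathbb 1/N+x_{h+1}$. Thus $x_0=u/N$. At stage $0$, the true action value is $u^\top y/N$ plus a function of the state, so the advantages agree there.

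At the probe, the expected team reward of the episode given $b$ is $u^\top[(\theta-b)+b]/(2N)$, which does not depend on $b$. Actions at the remaining steps have no effect. Both advantages therefore vanish outside stage $0$. $\square$

The return ranges over $[-J^*,J^*]$, where $J^*=\sum_i|u_i|/(4\ell N)$, and the initial policy has return zero. Our lower bounds use two instances, both with $u=\mathbb 1$ and rewards in $[-3,3]$.

- The **public-good problem** has $D=0$ and $M_0=2\mathcal J-I$. An agent pays one unit to create two units, shared by everyone. Here $J^*=1/14$.
- The **investment problem** has $D=1$, $M_0=-I$ and $M_1=2I$. An agent pays one unit and gets two back at the next step. No agent affects another's reward. Here $J^*=1/18$.

## 4 Theoretical Results

The stepsizes are deterministic. They may depend on $N$, the graph, the problem and the horizon, subject to the following condition.

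**Assumption 4.1.** We have $0<\beta_0\le1$ and, for all $t$,

$$0\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le\frac1{2(D+4)N},\qquad 0\le\gamma_t\le t+1.$$

The first condition says that the critic stepsize decays no faster than the critic forgets old samples. It admits all constants in $(0,1]$. It also admits $\beta_0(1+t/t_0)^{-a}$ for $0\le a\le1$ and $t_0\ge2(D+4)N/\beta_0$, which is square summable when $a>1/2$. It excludes faster initial decay, such as the unscaled schedule $t^{-a}$. The second condition requires neither monotonicity nor separation of time scales.

### 4.1 The Time Needed to Improve the Return

**Theorem 4.2** (Lower bound). *For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. Take any connected regular graph and any stepsizes satisfying Assumption 4.1. Consider either*

*(a) the public-good problem, or*

*(b) the investment problem, with $\beta_0\le c\lambda^2$, where $\lambda=\min\{\lambda_*,1\}$.*

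*If $\chi_i(T)\le c$, then $\mathbb E(\theta^i_t)_+\le\epsilon/2$ for all $t\le T$. In particular, if $\max_i\chi_i(T)\le c$, then*

$$\mathbb EJ(\theta_t)\le\epsilon J^*\qquad\text{for all }t\le T.$$

The team thus misses almost all of a gain $J^*$ that does not shrink with $N$. By Proposition 3.2, neither approximation error nor a local optimum is responsible.

**Theorem 4.3** (Upper bound). *For every $\epsilon>0$ and $D\ge0$ there is $K_{\epsilon,D}$ with the following property. On every connected regular graph, there are constant stepsizes in $(0,1]$ and a time $T\le K_{\epsilon,D}Nt_{\rm hit}$ such that $\mathbb EJ(\theta_T)\ge J^*-\epsilon$ for every problem in Definition 3.1.*

The next result shows that the consensus step causes the slowdown.

**Proposition 4.4.** *For every $\epsilon>0$, in each of the following cases, some stepsizes satisfying Assumption 4.1 give $\mathbb EJ(\theta_T)\ge J^*-\epsilon$ at a time $T=O_\epsilon(N)$:*

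*(a) the public-good problem with a centralized critic, $C_t=\mathcal J$;*

*(b) the investment problem without communication, $C_t=I$.*

Let $T^*$ be the least $T$ at which some stepsizes satisfying Assumption 4.1 give $\mathbb EJ(\theta_T)\ge J^*/2$ on the public-good problem.

**Corollary 4.5.** *As $N\to\infty$, we have $T^*=\Omega(N^2)$ uniformly over connected regular graphs. On the following families, $T^*=\Theta(Nt_{\rm hit})$.*

| Network | Relaxation time of gossip | Learning time $T^*$ |
|---|---|---|
| Complete graph, expanders | $\Theta(N)$ | $\Theta(N^2)$ |
| Torus of fixed dimension $d\ge3$ | $\Theta(N^{1+2/d})$ | $\Theta(N^2)$ |
| Planar torus | $\Theta(N^2)$ | $\Theta(N^2\log N)$ |
| Ring | $\Theta(N^3)$ | $\Theta(N^3)$ |

*The same holds with any fixed fraction in $(0,1)$ in place of $1/2$.*

On an expander, $O(\log N)$ exchanges per agent suffice to average fixed vectors to any inverse-polynomial accuracy. The actor-critic algorithm needs $\Theta(N)$ exchanges per agent.

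### 4.2 The Objective Optimized on Large Networks

We next hold the critic stepsize at a constant $\beta\in(0,1]$. Put $\alpha=\beta/N$ and $\widehat C=(\bar C^{D+3}+\bar C^{D+4})/2$, and define

$$F=\alpha\widehat C\big[I-(1-\alpha)\widehat C\big]^{-1},\qquad \widetilde M_h=M_h-\beta\sum_{h'<h}(1-\beta)^{h-h'-1}M_{h'},\qquad \Delta=\sum_{h=0}^DF^{h+1}\bar C^{-h}\widetilde M_h.$$

**Theorem 4.6.** *Let $\beta_t=\beta$, and let $\gamma_t\in[0,1]$ be nonincreasing with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. If $\Delta(i,i)\ne0$, then $\theta^i_t\to\frac12\operatorname{sign}\Delta(i,i)$ almost surely.*

For fixed $N$, letting $\beta\to0$ gives $F\to\mathcal J$ and $\Delta(i,i)\to u_i/N$, which recovers the team objective. Taking the limits in the other order gives a different objective.

**Theorem 4.7.** *Let the network be the $d$-dimensional torus. Let $M_h(j,i)=m_h(j-i)$ for fixed, finitely supported functions $m_h$ on $\mathbb Z^d$. There is a positive function $\kappa$, depending only on $d$ and $D$, such that*

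$$
\lim_{\beta\to0}\lim_{N\to\infty}\frac{\Delta(i,i)}{\kappa(\beta)}=
\begin{cases}
\displaystyle\sum_{h}\binom{2h}{h}4^{-h}\sum_xm_h(x), & d=1,\\[2mm]
\displaystyle\sum_xm_0(x), & d=2,\\[2mm]
\displaystyle\sum_x\mathsf h_d(x)\,m_0(x), & d\ge3.
\end{cases}
$$

*Here $\mathsf h_d(x)$ is the probability that simple random walk on $\mathbb Z^d$ started at $x$ ever visits $0$, with $\mathsf h_d(0)=1$.*

The team objective would give every $m_h(x)$ weight one. On a ring, the weights on successive delays are instead $1,\frac12,\frac38,\dots$, and they decay like $(\pi h)^{-1/2}$. Two examples show the consequences. Both hold for every sufficiently small $\beta$, once $N$ is large enough.

- Suppose that an agent pays one unit and itself receives two units two steps later. In every dimension, the policy converges almost surely to the global *minimum* of $J$.
- Suppose that an agent pays one unit to give a neighbor two units immediately. The policy converges to the global maximum on rings and planar tori. It converges to the global minimum on the better connected three-dimensional torus, because $\mathsf h_3(e_1)\approx0.34<\frac12$ is Pólya's return probability.

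## 5 Proofs of the Main Results

We first describe the critic. Throughout, $K$ is a constant that depends only on $D$ and may change between lines.

Let $\tau_n$ be the time of stage $0$ in episode $n\ge1$. Let $\mathcal E$ be the $\sigma$-algebra generated by all episode lengths and all $C_t$. Let $\mathcal F_n$ be generated by $\mathcal E$ and the first $n-1$ episodes.

The policy changes only at stage $0$, and $\tau_n-2\ge\tau_{n-1}+1$. The probe and stage-$0$ actions of an episode are therefore drawn from the same policy. Hence $y_n$ is uniform given $\mathcal F_n$.

Let $U_{h,t}$ be the $N\times N$ matrix whose row $j$ is $N^{-1/2}$ times block $h$ of $\omega^j_t$, with $U_{D+1,t}=0$. Put $V_{h,n}=U_{h,\tau_n}$. Fix an agent $i$, and write $X_n=V_{0,n}(i,i)$ and $\vartheta_n=\theta^i_{\tau_n}$. If $a$ is the action of agent $i$ at time $\tau_n$, its advantage is $X_n\sigma^i_n(a-\vartheta_n)$ and its score is $a/(1+\vartheta_na)$. Thus

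$$\vartheta_{n+1}=\Gamma\big(\vartheta_n+\gamma_{\tau_n}\sigma^i_ng_nX_n\big),\qquad g_n=\frac{1-\vartheta_na}{1+\vartheta_na}\in[\tfrac13,3],\qquad \mathbb E[\sigma^i_ng_n\mid\mathcal F_n]=\tfrac12.\tag{5.1}$$

Put $\Pi(t,s)=C_{t-1}\cdots C_s$ and $\alpha_{h,n}=\beta_{\tau_n+h}/N$, and let

$$\widetilde M_{h,n}=M_h-\sum_{h'<h}\beta_{\tau_n+h'}\prod_{h'<r<h}(1-\beta_{\tau_n+r})\,M_{h'}.$$

This matrix has absolute row and column sums at most $6$. The next two lemmas are proved in Appendix A. They hold under Assumption 4.1 for gossip, and also for $C_t=I$ and $C_t=\mathcal J$.

**Lemma 5.1.** *There are $\mathcal F_{n+1}$-measurable matrices $\Xi_{h,n}$ with $\mathbb E[\Xi_{h,n}\mid\mathcal F_n]=0$ such that*

$$V_{h,n+1}=\Pi(\tau_{n+1},\tau_n)\big[(1-\alpha_{h,n})V_{h,n}+\alpha_{h,n}V_{h+1,n}\big]+\alpha_{h,n}\Pi(\tau_{n+1},\tau_n+h)\big(\widetilde M_{h,n}+\Xi_{h,n}\big).\tag{5.2}$$

*Given $\mathcal E$, every entry of $V_{h,n}$ and of $\Xi_{h,n}$ has second moment at most $K$.*

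For $k<n$, define the weights

$$v^h_{n,k}=\alpha_{h,k}\prod_{k<l<n}(1-\alpha_{h,l}),\qquad w^0_{n,k}=v^0_{n,k},\qquad w^h_{n,k}=\sum_{k<l<n}w^{h-1}_{n,l}v^h_{l,k}.$$

Unrolling (5.2) gives $X_n=Y_n+Z_n$, where

$$Y_n=\sum_{h=0}^D\sum_{k<n}w^h_{n,k}\big[\Pi(\tau_n,\tau_k+h)\widetilde M_{h,k}\big](i,i),\tag{5.3}$$

and $Z_n$ is the same sum with $\Xi_{h,k}$ in place of $\widetilde M_{h,k}$.

**Lemma 5.2.** *For $n\ge2$, let $\bar\alpha_n=\alpha_{0,n-1}$ and $L_n=\min\{n-1,\lceil1/(2\bar\alpha_n)\rceil\}$. Then*

$$w^h_{n,k}\le2^h\bar\alpha_n,\qquad\sum_kw^h_{n,k}\le2\bar\alpha_nL_n,\qquad \mathbb E[Z_n^2\mid\mathcal E]\le K\bar\alpha_n^2L_n.$$

*Moreover, $w^0_{n,k}\ge\bar\alpha_n/2$ for $n-L_n\le k<n$.*

In §5.1–§5.3 we condition on the episode lengths. The times and weights are then deterministic, and the $C_t$ are still i.i.d. All bounds are uniform in the lengths.

### 5.1 Proof of Theorem 4.2

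Write $G=G_i$, and normalize the critic by setting $s_n=\bar\alpha_nG(L_n)$ and $\xi_n=X_n/s_n$. We first show that $\xi_n$ is negative up to a small error, and then pass to the actor. Put $\epsilon'=\epsilon/22$ and $\eta=\epsilon'/500$.

**Step 1.** We show that there are $n_0\ge2$ and $c>0$, depending only on $\epsilon$, such that $R_n=(\xi_n+\eta)_+$ satisfies

$$\mathbb ER_n\le\eta\epsilon'\qquad\text{whenever }n\ge n_0\text{ and }\tau_n\le T.\tag{5.4}$$

In both problems, (5.3) gives $Y_n=-S_n+B_n$, with cost and benefit terms

$$S_n=\sum_kw^0_{n,k}\Pi(\tau_n,\tau_k)(i,i),\qquad B_n\ge0.$$

We bound the cost, the benefit and the noise in turn. Note that $L_n\le T$, so $\chi_i(L_n)\le c$. Also $L_n\ge\min\{n-1,N/2\}$, since $\bar\alpha_n\le1/N$.

*Cost.* Let $q_s=\Pi(\tau_n,\tau_n-s)(i,i)$. The diagonal entries of $C_t$ are at least $1/2$, so $q_{s+1}\ge q_s/2$. The lags $\tau_n-\tau_{n-j}$ increase with $j$ in steps of at most $5$. Therefore

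$$Q:=\sum_{s<L_n}q_s\le(2+4+\dots+32)\sum_{j=1}^{L_n}q_{\tau_n-\tau_{n-j}}.$$

By Lemma 5.2, $S_n\ge\bar\alpha_nQ/124$. Lemma B.1 states that $\mathbb E(x-Q)_+\le2x^2/G(L_n)$. Taking $x=124\eta G(L_n)$ gives

$$\mathbb E(\eta-S_n/s_n)_+\le248\eta^2.\tag{5.5}$$

*Benefit.* In case (a), $B_n=(2/N)\sum_kw^0_{n,k}$, so $B_n/s_n\le4\chi_i(L_n)\le4c$.

In case (b), $\widetilde M_{1,k}=(2+\beta_{\tau_k})I$, so $B_n\le3\sum_kw^1_{n,k}\Pi(\tau_n,\tau_k+1)(i,i)$. We have

$$\mathbb E\,\Pi(\tau_n,\tau_k+1)(i,i)\le\frac1N+e^{-\lambda(n-k)/N},\qquad w^1_{n,k}\le\frac{(n-k)\bar\alpha_n\beta_0}{N}.$$

By (2.3),

$$\sum_{j=1}^{n-1}je^{-\lambda j/N}\le\min\{n-1,N/\lambda\}^2\le\frac{N}{\lambda^2}\min\{n-1,N\}\le\frac{4N}{\lambda^2}G(L_n).$$

Hence $\mathbb EB_n/s_n\le6\chi_i(L_n)+12\beta_0/\lambda^2\le18c$.

*Noise.* Lemma 5.2 gives $\mathbb EZ_n^2/s_n^2\le KL_n/G(L_n)^2$. If $L_n\ge N/2$, then $G(L_n)\ge N/4$, so $L_n/G(L_n)^2\le4c$. Otherwise $L_n=n-1$ and $G(L_n)\ge L_n/2$, so $L_n/G(L_n)^2\le4/(n-1)$.

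Together, these estimates give

$$\mathbb ER_n\le248\eta^2+18c+K\sqrt{c+1/(n-1)}.$$

Since $248\eta^2<\eta\epsilon'/2$, we obtain (5.4) by taking $n_0$ large and $c$ small.

**Step 2.** We now bound the actor. For $n\le n_0$, Lemmas 5.1 and 5.2 give $\mathbb E|X_n|\le Kn_0/N$, and $\gamma_{\tau_n}\le5n_0$. Since $1/N\le\chi_i(T)\le c$, decreasing $c$ ensures that

$$\mathbb E|\vartheta_n|\le Kn_0^3/N\le\epsilon'\qquad(n\le n_0).\tag{5.6}$$

Fix $t\le T$, and let $\bar n$ be the number of $n$ with $\tau_n<t$, so that $\theta^i_t=\vartheta_{\bar n+1}$. By (5.6), we may assume that $\bar n\ge n_0$.

We keep only the final portion of the actor's steps. For $n_0\le n\le\bar n$, put

$$\rho_n=\gamma_{\tau_n}\sigma^i_ns_n,\qquad P_n=\sum_{k=n}^{\bar n}\rho_k,\qquad f_n=\min\{P_n,3/\eta\}-\min\{P_{n+1},3/\eta\},$$

with $P_{\bar n+1}=0$. Then $0\le f_n\le\rho_n$ and $\sum_nf_n\le3/\eta$. The variable $f_n$ depends only on the coins $\sigma^i_k$ with $k\ge n$, and these are independent of $R_n$. Hence $R=\sum_nf_nR_n$ satisfies $\mathbb ER\le3\epsilon'$.

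The increment in (5.1) is $\rho_ng_n\xi_n$, and $g_n\xi_n\le-\eta/3+3R_n$. We use the following fact, which follows by induction from $\Gamma(x)\le\max\{-\frac12,x\}$. If successive increments are at most $-x_n+x'_n$ with $x_n,x'_n\ge0$, then

$$\vartheta_{\rm end}\le\max\Big\{-\tfrac12,\ \vartheta_{\rm start}-\sum_nx_n\Big\}+\sum_nx'_n.\tag{5.7}$$

If $P_{n_0}\le3/\eta$, then $f_n=\rho_n$ for all $n$, and (5.7) gives $\theta^i_t\le\vartheta_{n_0}+3R$.

Otherwise, let $n^*$ be the largest index with $P_{n^*}>3/\eta$. The event $\{n^*=n\}$ depends only on the coins from episode $n$ onward. By (5.4), $\mathbb P(\xi_n>0)\le\epsilon'$. Hence the probability that $n^*$ exists and $\xi_{n^*}>0$ is at most $\epsilon'$.

Suppose that $\xi_{n^*}\le0$. Replacing $\rho_{n^*}$ by $f_{n^*}$ can then only increase that increment. Also $f_n=\rho_n$ for $n>n^*$, and $\sum_{n\ge n^*}f_n=3/\eta$. Applying (5.7) from $n^*$ gives $\theta^i_t\le-\frac12+3R$.

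Combining the cases,

$$\mathbb E(\theta^i_t)_+\le\mathbb E|\vartheta_{n_0}|+3\,\mathbb ER+\epsilon'\le11\epsilon'=\epsilon/2.$$

The bound on the return follows from $J(\theta)=2J^*N^{-1}\sum_i\theta^i$. $\square$

### 5.2 Proof of Theorem 4.3

For a small $\delta\in(0,\frac12]$, take

$$\beta=\frac{\delta^2}{t_{\rm hit}},\qquad\alpha=\frac\beta N,\qquad T=\Big\lceil\frac1{\alpha\delta}\Big\rceil,\qquad\gamma=\frac{N}{T\sqrt\delta}.$$

Since $t_{\rm hit}\ge N/3$, we have $\gamma\le\beta\le3\delta^2/N$ and $\sqrt\alpha\le2\delta/N$.

**Step 1.** We show that $X_n$ is usually close to $u_i/N$. The weights are now

$$w^h_{n,k}=\binom{n-1-k}{h}\alpha^{h+1}(1-\alpha)^{n-1-k-h}.$$

Their sum $\bar w^h_n$ over $k$ is the probability of at least $h+1$ successes in $n-1$ trials with success probability $\alpha$. Thus $\sum_n(1-\bar w^h_n)=(h+1)/\alpha$.

Expand the matrix product in (5.3), and apply Lemma B.2 to each entry $(i,j)$ of $\Pi$. The columns of $\widetilde M_h$ have bounded absolute sums, so

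$$\mathbb E\Big|Y_n-\frac1N\sum_h\bar w^h_n(\widetilde M_h^\top\mathbb 1)_i\Big|\le K\alpha t_{\rm hit}=\frac{K\delta^2}N.$$

In addition, $|\sum_h(\widetilde M_h^\top\mathbb 1)_i-u_i|\le K\beta$, and Lemma 5.2 gives $\mathbb E|Z_n|\le K\sqrt\alpha$. Therefore

$$\sum_{n:\tau_n<T}\mathbb E\Big|X_n-\frac{u_i}N\Big|\le\frac KN\Big(\frac1\alpha+T\delta\Big)\le\frac{KT\delta}N.\tag{5.8}$$

**Step 2.** Let $\vartheta'$ be the result of running (5.1) until time $T$ with the same $\sigma^i_ng_n$, but with $u_i/N$ in place of $X_n$. Since $\Gamma$ is $1$-Lipschitz, (5.8) gives $\mathbb E|\theta^i_T-\vartheta'|\le K\sqrt\delta$. All increments of this reference sequence have the same sign, so

$$\vartheta'=\operatorname{sign}(u_i)\min\Big\{\frac12,\ \frac{|u_i|}{T\sqrt\delta}\sum_{n:\tau_n<T}\sigma^i_ng_n\Big\}.$$

The sum has at least $(T-1)/(D+4)$ terms, and $g_n\ge1/3$. By Chebyshev's inequality, it is at least $T/K$ except with probability $K/T\le K\delta$. In that case, either $u_i\vartheta'=|u_i|/2$ or $|u_i|\le K\sqrt\delta$.

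It follows that $|u_i|/2-u_i\mathbb E\theta^i_T\le K\sqrt\delta$. Averaging over $i$ gives $J^*-\mathbb EJ(\theta_T)\le K\sqrt\delta$, and it remains to take $\delta$ small. $\square$

### 5.3 Proof of Proposition 4.4

(a) All rows of $V_{0,n}$ are equal. Write this row as $\mathbb 1/N+x_n$, and let $\bar\mu_n$ be the average of the $\mu^j_{\tau_n}$. For constant $\beta\le1/2$ and $\alpha=\beta/N$, we have $x_{n+1}=x_n-\alpha(x_n^\top y_n+\bar\mu_n)y_n$. Hence

$$\mathbb E\|x_{n+1}\|^2\le(1-\alpha)\mathbb E\|x_n\|^2+\alpha\beta\,\mathbb E\bar\mu_n^2,\qquad\|x_1\|^2=1/N.$$

Always $|\bar\mu_n|\le1$. While $\theta=0$, each team reward has second moment at most $1/N$, so $\mathbb E\bar\mu_n^2\le1/N$ by convexity.

Set $\gamma_t=0$ before time $\lceil N/\beta^2\rceil$, and $\gamma_t=3N$ for the next $k=\lceil\beta^{-1/2}\rceil$ steps. During those $k$ steps,

$$\mathbb E\|x_n\|^2\le\big(e^{-1/(5\beta)}+\beta+k\beta^2\big)/N\le K\beta/N.$$

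By symmetry among the agents, $\mathbb P(X_n<1/(2N))\le K\beta$. Except with probability $K\sqrt\beta+2^{-\lfloor k/4\rfloor}$, every episode in this window has $X_n\ge1/(2N)$ and at least one has $\sigma^i_n=1$. Then (5.1) leaves $\theta^i$ at $1/2$. Taking $\beta$ small proves (a).

(b) Now $\Pi=I$, so $Y_n=-\bar w^0_n+(2+\beta)\bar w^1_n$. Take $\beta=\delta^2$, $\alpha=\beta/N$ and $T=\lceil1/(\alpha\delta)\rceil$. As in (5.8), we get $\sum_{n:\tau_n<T}\mathbb E|X_n-1|\le KT\delta$. Step 2 of §5.2 then applies with $\gamma=1/(T\sqrt\delta)$. $\square$

### 5.4 Proof of Corollary 4.5

By (2.3), $\chi_i(T)\le\max\{2/N,4T/N^2\}$. Theorem 4.2 then gives $T^*=\Omega(N^2)$.

On the $d$-dimensional torus, the eigenvalues of $I-W$ are $\lambda(\varphi)=1-d^{-1}\sum_k\cos\varphi_k$, indexed by the lattice frequencies $\varphi$. For $s\ge N$, a fraction $\Omega((N/s)^{d/2})$ of them are at most $N/s$. Each of those has $(1-\lambda(\varphi)/N)^s\ge1/4$, so $p_s=\Omega((N/s)^{d/2})$.

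For $T\ge2N$, it follows that $G_i(T)=\Omega(\sqrt{NT})$ when $d=1$, and $G_i(T)=\Omega(N\log(T/N))$ when $d=2$. Thus $\chi_i(T)\le c$ holds up to $T=\Omega(N^3)$ and $T=\Omega(N^2\log N)$, respectively.

The upper bounds follow from Theorem 4.3. In general $t_{\rm hit}\le N/\lambda_*$, which covers expanders. On tori, $t_{\rm hit}=\sum_{\varphi\ne0}1/\lambda(\varphi)$. This has order $N^2$, $N\log N$ and $N$ for $d=1$, $d=2$ and $d\ge3$. $\square$

### 5.5 Proof of Theorem 4.6

We no longer condition on the episode lengths. Let $\mathcal H_n\subset\mathcal F_n$ be generated by the first $n-1$ episodes and the matrices $C_t$ with $t<\tau_n$. By (5.2),

$$\mathbb E[V_{h,n+1}\mid\mathcal H_n]=\widehat C\big[(1-\alpha)V_{h,n}+\alpha V_{h+1,n}+\alpha\bar C^{-h}\widetilde M_h\big].$$

This is an affine map of $V_n=(V_{0,n},\dots,V_{D,n})$. Its linear part $\mathcal A$ is block triangular, with spectral radius $1-\alpha$. Its fixed point satisfies $V^*_h=F(V^*_{h+1}+\bar C^{-h}\widetilde M_h)$, so $V^*_0=\Delta$. With $\zeta_{n+1}=V_{n+1}-\mathbb E[V_{n+1}\mid\mathcal H_n]$, we have

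$$V_n-V^*=(I-\mathcal A)^{-1}\big(V_n-V_{n+1}+\zeta_{n+1}\big).\tag{5.9}$$

The stepsize $\gamma_{\tau_n}\le\gamma_n$ is $\mathcal H_n$-measurable. By Lemma 5.1, the series $\sum_n\gamma_{\tau_n}\zeta_{n+1}$ and $\sum_n\gamma_{\tau_n}(\sigma^i_ng_n-\frac12)X_n$ are $L^2$-bounded martingales, and so converge almost surely.

The same lemma shows that $\sum_n(\gamma_{\tau_n}-\gamma_{\tau_{n+1}})\|V_{n+1}\|$ and $\sum_n\gamma_{\tau_n}^2\|V_{n+1}\|^2$ have finite expectation. Summation by parts then shows that $\sum_n\gamma_{\tau_n}(V_n-V_{n+1})$ converges almost surely.

By (5.9), the increments in (5.1) therefore have the form $x_n=\gamma_{\tau_n}\Delta(i,i)/2+\varepsilon_n$, where $\sum_n\varepsilon_n$ converges. Also $\sum_n\gamma_{\tau_n}=\infty$, since $\gamma_t$ is monotone and episodes have bounded length.

Suppose that $\Delta(i,i)>0$. From $\Gamma(x)\ge\min\{\frac12,x\}$ we get, for $n>n_1$,

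$$\vartheta_n\ge\min\Big\{\vartheta_{n_1}+\sum_{n_1\le k<n}x_k,\ \ \frac12+\min_{n_1<r\le n}\sum_{r\le k<n}\varepsilon_k\Big\}.$$

The first term tends to infinity with $n$. The second tends to $1/2$ as $n_1\to\infty$, uniformly in $n$. Hence $\vartheta_n\to1/2$. The negative case is symmetric. $\square$

### 5.6 Proof of Theorem 4.7

Put $z=\beta/\ell$. At frequency $\varphi$, the eigenvalue of $\widehat C$ is $1-\ell\lambda(\varphi)/N+O(N^{-2})$. The eigenvalue of $F$ therefore converges uniformly to $z/(z+\lambda(\varphi))$ as $N\to\infty$, and that of $\bar C^{-h}$ converges to one. By Fourier inversion and convergence of Riemann sums,

$$\lim_{N\to\infty}\Delta(i,i)=\sum_{h,x}\widetilde m_h(x)I_h(x),\qquad I_h(x)=\int_{[-\pi,\pi]^d}\Big(\frac z{z+\lambda(\varphi)}\Big)^{h+1}\cos(x\cdot\varphi)\,\frac{d\varphi}{(2\pi)^d}.$$

Here $\widetilde m_h=m_h+O(\beta)$ is the kernel of $\widetilde M_h$, and it is supported in a fixed finite set. We now let $z\to0$, using $\lambda(\varphi)\asymp\|\varphi\|^2$.

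For $d=1$, substitute $\varphi=\sqrt{2z}\,v$. Dominated convergence gives

$$\frac{I_h(x)}{\sqrt{z/2}}\to\frac1\pi\int_{\mathbb R}\frac{dv}{(1+v^2)^{h+1}}=\binom{2h}h4^{-h}.$$

Take $\kappa=\sqrt{z/2}$.

For $d=2$, polar coordinates give $I_0(0)\asymp z\log(1/z)$, and $I_h(x)=O(z)$ for $h\ge1$. Also $I_0(0)-I_0(x)=O(z)$, because $(1-\cos(x\cdot\varphi))/\lambda(\varphi)$ is bounded. Take $\kappa=I_0(0)$.

For $d\ge3$, the function $1/\lambda(\varphi)$ is integrable. By dominated convergence, $I_h(x)/z\to0$ for $h\ge1$, and $I_0(x)/z$ tends to the Green function $\mathsf G(x)$ of simple random walk. The strong Markov property gives $\mathsf G(x)=\mathsf h_d(x)\mathsf G(0)$. Take $\kappa=z\,\mathsf G(0)$. $\square$

## 6 Conclusions

The asymptotic agreement between the networked and centralized critics cannot be strengthened to agreement after the mixing time of the network. Under pairwise gossip and Assumption 4.1, the algorithm of Zhang et al. (2018) can need $\Omega(N^2)$ iterations on every regular network. On the standard families, the exact order for our problem is $Nt_{\rm hit}$. On a large lattice with a fixed critic stepsize, consensus changes the objective itself.

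The lower bound is specific to this algorithm and protocol. It does not cover the second algorithm of Zhang et al. (2018), methods that run many consensus rounds per update, or critic stepsizes outside Assumption 4.1. The upper bound is proved for the problems of §3. It would be interesting to find the largest class of MDPs for which $O(Nt_{\rm hit})$ iterations suffice.

## A Proofs for the Stability of the Critic

### A.1 Proof of Lemma 5.1

Block $h$ receives a TD update only at the times $t=\tau_n+h$. At all other times it is just multiplied by $C_t$. At such a time, with $\alpha=\alpha_{h,n}$,

$$U_{h,t+1}=C_t\big(U_{h,t}+\alpha\delta_ty_n^\top\big),\qquad\delta_t=(M_h+U_{h+1,t}-U_{h,t})y_n-\mu_t.$$

Unrolling $\mu$ back to time $\tau_n$ gives $\mu_t=\mu^\circ+(M_h-\widetilde M_{h,n})y_n$, where $\mu^\circ=\mu_{\tau_n}\prod_{r<h}(1-\beta_{\tau_n+r})$. The entries of $\mu^\circ$ are bounded by $K$. It is $\mathcal F_n$-measurable, because the probe pays no reward. The matrices $U_{h,t}$ and $U_{h+1,t}$ are also $\mathcal F_n$-measurable, since neither has had a TD update in episode $n$. Set

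$$\Xi_{h,n}=(\widetilde M_{h,n}+U_{h+1,t}-U_{h,t})(y_ny_n^\top-I)-\mu^\circ y_n^\top.$$

This matrix has conditional mean zero, and (5.2) follows.

Let $x$ be row $j$ of $U_{h,t}$, and let $x^*$ be row $j$ of $\widetilde M_{h,n}+U_{h+1,t}$. Before averaging, the updated row is $\tilde x=x+\alpha\big((x^*-x)^\top y_n-\mu^\circ_j\big)y_n$. Since $\alpha N\le1$,

$$
\begin{aligned}
\mathbb E[\|\tilde x\|^2\mid\mathcal F_n]&=\|x\|^2+2\alpha(x^*-x)^\top x+\alpha^2N\big(\|x^*-x\|^2+(\mu^\circ_j)^2\big)\\
&\le(1-\alpha)\|x\|^2+\alpha\big(\|x^*\|^2+(\mu^\circ_j)^2\big).
\end{aligned}
$$

Given $\mathcal E$, averaging cannot increase the largest second moment of a row. Downward induction on $h$, starting from $U_{D+1,t}=0$, bounds these moments by $K$ at all times. Finally,

$$\mathbb E[\Xi_{h,n}(j,k)^2\mid\mathcal F_n]\le\|x^*-x\|^2+(\mu^\circ_j)^2,$$

which gives the bound on $\Xi_{h,n}$. $\square$

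### A.2 Proof of Lemma 5.2

Fix $h$ and put $\nu_k=1/\alpha_{h,k}$. Assumption 4.1 gives $0\le\nu_{k+1}-\nu_k\le1/2$.

For $h=0$, we have $w^0_{n,k}/w^0_{n,k+1}=(\nu_{k+1}-1)/\nu_k\le1$, so $w^0_{n,k}\le\bar\alpha_n$. For $j<L_n$, the bound $\nu_{n-1-r}\ge1/\bar\alpha_n-r$ gives

$$w^0_{n,n-1-j}\ge\bar\alpha_n\prod_{r<j}\Big(1-\frac1{1/\bar\alpha_n-r}\Big)=\bar\alpha_n(1-j\bar\alpha_n)\ge\bar\alpha_n/2.$$

For general $h$, telescoping gives $\sum_kv^h_{l,k}\le1$. Also

$$\nu_lv^h_{l+1,k}=(\nu_l-1)v^h_{l,k}\le(\nu_{l-1}-\tfrac12)v^h_{l,k}.$$

Summing over $l>k$ gives $\sum_lv^h_{l,k}\le2\nu_kv^h_{k+1,k}=2$. By induction on $h$,

$$w^h_{n,k}\le2^h\bar\alpha_n,\qquad\sum_kw^h_{n,k}\le\sum_kw^0_{n,k}\le\min\{1,(n-1)\bar\alpha_n\}\le2\bar\alpha_nL_n.$$

Given $\mathcal E$, the contributions of different episodes to $Z_n$ are orthogonal. Each entry of $\Pi\,\Xi_{h,k}$ is a convex combination of entries of $\Xi_{h,k}$. Hence $\mathbb E[Z_n^2\mid\mathcal E]\le K\sum_{h,k}(w^h_{n,k})^2\le K\bar\alpha_n^2L_n$. $\square$

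## B Two Estimates for Pairwise Gossip

Let $C_1,C_2,\dots$ be independent gossip matrices, and let $q_s=e_i^\top C_1\cdots C_s$. The random-walk representation and the energy identity used below are standard tools for the averaging process (Aldous and Lanoue, 2012).

**Lemma B.1.** *For $L\ge1$ and $x>0$, the sum $Q=\sum_{s<L}q_s(i)$ satisfies $\mathbb E(x-Q)_+\le2x^2/G_i(L)$.*

*Proof.* Start a token at $i$ and move it at step $s$ according to $C_s$. Let $\Lambda$ be its number of visits to $i$ before time $L$. Then $Q=\mathbb E[\Lambda\mid C_1,C_2,\dots]$. Unconditionally, the token is a Markov chain with transition matrix $\bar C$.

Let $T_1,T_2,\dots$ be its i.i.d. return intervals, and let $m=\mathbb E\min\{T_1,L\}$. The count $\Lambda$ is the first $k$ with $T_1+\dots+T_k\ge L$, so $\sum_{j\le\Lambda}\min\{T_j,L\}\le2L$. Wald's identity gives $mG_i(L)\le2L$.

If $\Lambda\le k$, then $\sum_{j\le k}\min\{T_j,L\}\ge L$. Markov's inequality gives $\mathbb P(\Lambda\le k)\le km/L\le2k/G_i(L)$. By Jensen's inequality,

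$$\mathbb E(x-Q)_+\le\mathbb E(x-\Lambda)_+\le x\,\mathbb P(\Lambda\le x)\le2x^2/G_i(L).\qquad\square$$

**Lemma B.2.** *For every vertex $j$ and every finitely supported deterministic sequence $x_s\in[0,1]$,*

$$\mathbb E\Big|\sum_sx_s\big(q_s(j)-1/N\big)\Big|\le3t_{\rm hit}.$$

*Proof.* Each matrix $\bar C^s-\mathcal J$ is positive semidefinite. Its $(k,j)$ entry is thus bounded in absolute value by the average of its $(k,k)$ and $(j,j)$ entries. It follows that every entry of

$$f_r=\sum_{s\ge r}x_s(\bar C^{s-r}-\mathcal J)e_j$$

has absolute value at most $t_{\rm hit}$. The sum in the statement has mean $f_0(i)$, and its Doob martingale has increments $(q_r-q_{r-1}\bar C)f_r$.

If step $r$ averages the vertices $k$ and $l$, then

$$\big((q_r-q_{r-1})f_r\big)^2\le t_{\rm hit}^2\big(q_{r-1}(k)-q_{r-1}(l)\big)^2=2t_{\rm hit}^2\big(\|q_{r-1}\|^2-\|q_r\|^2\big).$$

Conditional centering only reduces the second moment. Summing over $r$ shows that the variance is at most $2t_{\rm hit}^2$, which proves the claim. $\square$

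## References

Aldous, D. and Lanoue, D. (2012). A lecture on the averaging process. *Probability Surveys*, 9.

Boyd, S., Ghosh, A., Prabhakar, B. and Shah, D. (2006). Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52.

Chen, Z., Zhou, Y., Chen, R.-R. and Zou, S. (2022). Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. arXiv:2109.03699.

Doan, T. T., Maguluri, S. T. and Romberg, J. (2019). Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. *ICML*.

Hairi, Zhang, Z. and Liu, J. (2024). Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: Local TD update. arXiv:2403.15935.

Hamilton, W. D. (1964). The genetical evolution of social behaviour. I. *Journal of Theoretical Biology*, 7.

Jadbabaie, A. and Olshevsky, A. (2019). Scaling laws for consensus protocols subject to noise. *IEEE Transactions on Automatic Control*, 64.

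Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Luo, Q. and Li, X. (2022). Finite-time analysis of fully decentralized single-timescale actor-critic. arXiv:2206.05733.

Ohtsuki, H., Hauert, C., Lieberman, E. and Nowak, M. A. (2006). A simple rule for the evolution of cooperation on graphs and social networks. *Nature*, 441.

Pu, S., Olshevsky, A. and Paschalidis, I. Ch. (2022). A sharp estimate on the transient time of distributed stochastic gradient descent. arXiv:1906.02702.

Sozou, P. D. (1998). On hyperbolic discounting and uncertain hazard rates. *Proceedings of the Royal Society B*, 265.

Sun, J., Wang, G., Giannakis, G. B., Yang, Q. and Yang, Z. (2020). Finite-sample analysis of decentralized temporal-difference learning with linear function approximation. arXiv:1911.00934.

Versini, L., Mangold, P. and Dieuleveut, A. (2026). Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021.

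Vogels, T., Hendrikx, H. and Jaggi, M. (2022). Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12.

Yuan, K., Ling, Q. and Yin, W. (2016). On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26.

Zhang, K., Yang, Z., Liu, H., Zhang, T. and Başar, T. (2018). Fully decentralized multi-agent reinforcement learning with networked agents. arXiv:1802.08757.
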